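\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\LR}{LR}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\title{Echo Chambers and Optimal Regret for Decentralised Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents who face a common multi-armed bandit and receive arm
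recommendations from random neighbours. Newton, Ganesh and Reeve
\cite{newton} showed that, with polynomially many rounds of gossip, the total
regret can match the Lai--Robbins bound. We determine how far the communication
can be reduced, and what is lost beyond that point. With
$(\beta+o(1))\log T$ rounds by time $T$, we find exactly which individual regret
constants are achievable when recommendations are eventually correct. This
covers every consistent algorithm in which agents recommend their most played
arm. The optimal total regret is the Lai--Robbins bound multiplied by the value
of a linear programme which depends on the network. On the complete graph this
value is $\max\{1,\,N(\frac12-\beta\log(N-1))\}$. At positive rates $\beta$ below
the critical one, the Lai--Robbins bound can be met only by continuing to
recommend wrong arms, and $(\log\log T)^{1+o(1)}$ wrong recommendations are
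necessary and sufficient.
\end{abstract}

\section{Introduction}

In a Bernoulli bandit problem there are $K$ arms with unknown means
$\mu=(\mu_1,\dots,\mu_K)$. A learner plays one arm at each time step. Every play
of arm $k$ adds $\Delta_k:=\mu_\star-\mu_k$ to its regret, where $\star$ is the
best arm.

We are interested in $N$ such learners who help one another by gossip. At
prescribed times, each of them is told the id of one arm, recommended by a random
neighbour, and is told nothing else. This line of work began with Sankararaman
\emph{et al.} \cite{sankararaman}, who use $\Theta(\log T)$ messages on the
complete graph and assume a known lower bound on the gaps. Chawla \emph{et al.}
\cite{chawla} treat general networks, assuming that the communication budget
eventually exceeds every constant multiple of $\log T$.

The benchmark for these algorithms comes from Lai and Robbins \cite{lai}. If the
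regret $\Reg^n_T$ of each agent $n$ has sub-polynomial expectation on every
instance, then even with unlimited communication
\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\frac{\sum_n\E[\Reg^n_T]}{\log T}\ \ge\
\LR(\mu):=\sum_{k\ne\star}\frac{\Delta_k}{\KL(\mu_k,\mu_\star)}.
\end{equation}
Newton, Ganesh and Reeve \cite{newton} proved that their algorithm, AOGB, attains
\eqref{eq:LR} on every strongly connected network when the intervals between
rounds grow polynomially. Their constant cannot be lowered, so the room for
improvement lies in the amount of gossip.

Known lower bounds do not say how much room there is. The bounds used in
\cite{chawla,newton} are centralised ones. Those of \cite{wang,karpov,xu} concern
the order of the regret, in models with richer messages. When agents choose when
and to whom they speak, a finite expected number of rounds can suffice for
asymptotic optimality, as Proutiere and Wang \cite{proutiere} show for bandits
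with collisions.

The obstruction we find is particular to random gossip. A set of agents may, by
chance, hear only from one another for a long time. We call this an \emph{echo
chamber}. Once everybody recommends the same arm, an echo chamber cannot be
detected from the inside. With $O(\log T)$ rounds its probability is only
polynomially small in $T$, so every set of agents has to explore enough to
protect itself against one. We prove the following.
\begin{itemize}
\item We give a regret lower bound for every set of agents
(Theorem~\ref{thm:lower}). It holds for all consistent algorithms whose
recommendations are eventually correct. To our knowledge it is the first lower
bound in this model whose leading constant depends on the network and on the
number of rounds.
\item We give a variant of AOGB which achieves every vector of regret constants
that the lower bound permits (Theorem~\ref{thm:upper}). This identifies the least
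rate of gossip at which such algorithms can attain \eqref{eq:LR}. We compute it
for the complete graph, the cycle and the star (Section~\ref{sec:networks}).
\item For algorithms with unrestricted recommendations, we determine how many
wrong recommendations are needed to attain \eqref{eq:LR} below that rate
(Theorem~\ref{thm:wrong}).
\end{itemize}

Two ingredients have precedents in social learning. Bajovi\'c \emph{et al.}
\cite{bajovic12} found a connectivity threshold for the optimality of a linear
consensus detector on a random network. Bajovi\'c \cite{bajovic22} bounds the
error exponents of that rule by adding the cost of isolating a set of nodes to
the cost of misleading it. Our constraints have this additive form, but they
apply to a whole class of adaptive algorithms which pay for their samples. The
principle that agents who agree reveal little to each other appears in Harel
\emph{et al.} \cite{harel} and Brandl \cite{brandl}.

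\section{Setting and algorithm}\label{sec:setting}

We use the model of \cite{newton}, with $N\ge2$ agents and $K\ge2$ arms. An
instance is a vector $\mu\in(0,1)^K$ with a unique best arm $\star$. For
$k\neq\star$ we write $D_k:=\KL(\mu_k,\mu_\star)$ for the Bernoulli
Kullback--Leibler divergence, and we put
$\Delta_{\min}:=\min_{k\ne\star}\Delta_k$. The $s$th play of arm $k$ by agent $n$
yields $X^n_{k,s}\sim\mathrm{Bernoulli}(\mu_k)$, and $\hat\mu^n_{k,s}$ is the
average of the first $s$ of these rewards. If $V^n_k(t)$ counts the plays of $k$
by $n$ up to time $t$, then $\Reg^n_T:=\sum_k\Delta_kV^n_k(T)$.

Communication is described by integers $0=A_0<A_1<\cdots$ and an $N\times N$
stochastic matrix $P$. Phase $j$ consists of the times $A_{j-1}<t\le A_j$, and it
is followed by round $j$. In this round every agent $n$ offers an arm $M^n_j$.
It then receives $O^n_j:=M^{Q^n_j}_j$, where the contact $Q^n_j$ has law
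$P(n,\cdot)$. We also allow a random seed $\xi$, which may be shared. All
rewards, all contacts and the seed are independent. The plays and offers of an
agent are measurable functions of $\xi$, its own past rewards and the arms it has
received. In particular, as in \cite{newton}, the contacts themselves are not
observed. Agents may know their own labels, $P$ and $(A_j)$.

Let $a_j:=\log A_j$ for $j\geq1$ and $a_0:=0$. Throughout, we assume that the
schedule has a \emph{rate} $\beta\in[0,\infty)$, by which we mean that
\begin{equation}\label{eq:rate}
\frac{j}{a_j}\to\beta\qquad\text{and}\qquad\frac{\log(A_{j+1}-A_j)}{a_j}\to1.
\end{equation}
For example, $A_j=\lceil\rho^j\rceil+j$ has rate $1/\log\rho$ for $\rho>1$, and
$A_j=2^{j^2}$ has rate $0$. It follows from \eqref{eq:rate} that
$a_{j+1}/a_j\to1$, that $A_j-A_{j-1}=A_j^{1-o(1)}$, and that
$a_j\ge j/(\beta+1)$ for large $j$. Moreover, the number of rounds
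$B(T):=\#\{j\ge1:A_j<T\}$ satisfies $B(T)/\log T\to\beta$.

An algorithm is \emph{consistent} if $\E[\Reg^n_T]=o(T^\eta)$ for every instance,
every agent and every $\eta>0$. Its number of wrong recommendations is
\[
W(T):=\#\{(n,j):A_j<T,\ M^n_j\ne\star\}.
\]
We call it \emph{sincere} if $W(\infty)<\infty$ almost surely on every instance.
In \cite{chawla,newton} an agent offers the arm it played most in the phase just
ended. Every consistent algorithm with this rule is sincere, however it selects
its plays (Lemma~\ref{lem:sincere}).

For a non-empty $S\subseteq[N]$ let $P(n,S):=\sum_{m\in S}P(n,m)$ and
\[
\gamma(S):=\sum_{n\in S}\log\frac1{P(n,S)}\in[0,\infty].
\]
Thus $e^{-\gamma(S)}$ is the probability that, in a given round, all members of
$S$ contact members of $S$. Let $\cS$ be the family of non-empty sets with
$\gamma(S)<\infty$. Writing $\alpha(S):=\sum_{n\in S}\alpha_n$, we define
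\begin{align*}
\cX(P,\beta)&:=\bigl\{\alpha\in[0,\infty)^N:\
\alpha(S)+\beta\gamma(S)\ge1\text{ for all }S\in\cS\bigr\},\\
c(P,\beta)&:=\min\bigl\{\alpha([N]):\alpha\in\cX(P,\beta)\bigr\}.
\end{align*}
Since $\gamma([N])=0$ and $(1,\dots,1)\in\cX(P,\beta)$, we have
$1\le c(P,\beta)\le N$.

Our algorithm takes a vector $\alpha\in\cX(P,\beta)$ as input. Like AOGB, it uses
the KL-UCB index \cite{garivier,maillard}. The index of arm $k$ at \emph{level}
$\ell\geq0$ is
\[
\mathrm U^n_k(t,\ell):=\max\bigl\{u\in[0,1]:s\KL(\hat\mu^n_{k,s},u)\le\ell\bigr\},
\qquad s=V^n_k(t-1),
\]
and it is $\infty$ if $s=0$. In AOGB the arms are partitioned into ``sticky
sets'', one for each agent. During phase $j$, agent $n$ may play only its sticky
arms and those in $\Phi^n_j:=\{M^n_{j-1},O^n_{j-1}\}$. We make two changes.

The first is to remove the sticky sets. Agent $n$ explores every arm, but only at
a level of about $\alpha_n\log t$. The second is to give the arms in $\Phi^n_j$ a
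level of about $\log^2t$, so that the best arm is very rarely lost once it has
been recommended. Recommendations therefore act as a soft preference, a
possibility raised in \cite{sankararaman}. To be precise, we set
\begin{gather*}
w_j:=1+\sqrt{a_j}+\max_{1\le i\le j}|i-\beta a_i|+\max_{1\le i\le j}(a_i-a_{i-1}),
\qquad h_j:=\sqrt{w_ja_j},\\
\ell^n_{k,j}:=\alpha_na_j+h_j+a_j^2\,\one\{k\in\Phi^n_j\}.
\end{gather*}
By \eqref{eq:rate} we have $w_j=o(a_j)$. Hence $h_j$ is a non-decreasing sequence
with $h_j=o(a_j)$ and $h_j/w_j\to\infty$. Ties are broken by a fixed rule.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\Phi^n_1\leftarrow\emptyset$\;
\For{$j=1,2,\dots$}{
  \For{$t=A_{j-1}+1,\dots,A_j$}{
    play an arm in $\argmax_{k\in[K]}\mathrm U^n_k(t,\ell^n_{k,j})$\;
  }
  offer the most played arm $M^n_j$ of phase $j$, and receive $O^n_j$\;
  $\Phi^n_{j+1}\leftarrow\{M^n_j,O^n_j\}$\;
}
\caption{Gossiping bandits with shared exploration (agent $n$)}\label{alg}
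\end{algorithm}

\section{Theoretical analysis and regret bounds}

Our main result is the following pair of matching bounds.

\begin{thm}\label{thm:lower}
For every consistent and sincere algorithm, every instance and every $S\in\cS$,
\[
\liminf_{T\to\infty}\frac{\sum_{n\in S}\E[\Reg^n_T]}{\log T}
\ge\bigl(1-\beta\gamma(S)\bigr)\LR(\mu).
\]
Consequently $\liminf_{T}\sum_{n\in[N]}\E[\Reg^n_T]/\log T\ge c(P,\beta)\LR(\mu)$.
\end{thm}

\begin{thm}\label{thm:upper}
For every $\alpha\in\cX(P,\beta)$, Algorithm~\ref{alg} is consistent and sincere.
For every instance and every agent $n$ it satisfies
\[
\limsup_{T\to\infty}\frac{\E[\Reg^n_T]}{\log T}\le\alpha_n\LR(\mu).
\]
\end{thm}

So the vectors of regret constants which consistent, sincere algorithms can
guarantee form precisely the polyhedron $\LR(\mu)\cdot\cX(P,\beta)$. The best
total exceeds the centralised optimum by the factor $c(P,\beta)$, which does not
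depend on the instance.

Suppose that $P$ is strongly connected. Then $\gamma(S)>0$ for all $S\ne[N]$, so
$c(P,\beta)=1$ for large $\beta$. By compactness there is a least such $\beta$,
which we call the \emph{critical rate} $\beta_c(P)$. The asymptotic optimality
proved in \cite{newton} can thus be retained, with most played arms as
recommendations, if and only if $\beta\ge\beta_c(P)$. In that case
Algorithm~\ref{alg} makes a bounded expected number of wrong recommendations. The
next theorem shows what it takes to attain \eqref{eq:LR} at lower rates.

\begin{thm}\label{thm:wrong}
Suppose that $P$ is strongly connected.
\begin{enumerate}
\item[(a)] Let $\beta<\beta_c(P)$. If a consistent algorithm satisfies
$\sum_n\E[\Reg^n_T]/\log T\to\LR(\mu)$ on an instance $\mu$, then
$\E[W(T)]/\log\log T\to\infty$ on that instance.
\item[(b)] Let $\beta>0$. There is an algorithm which, on every instance,
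satisfies $\sum_n\E[\Reg^n_T]/\log T\to\LR(\mu)$ and
$\E[W(T)]\le(\log\log T)^{1+o(1)}$.
\end{enumerate}
\end{thm}

Here is an outline of the argument. Suppose that the agents in $S$ typically play
a suboptimal arm $k$ about $x\log T/D_k$ times between them. When all offers
equal $\star$ the contacts have no effect, so the agents do the same inside an
echo chamber. Now make $k$ the best arm. The chamber forms with probability about
$T^{-\beta\gamma(S)}$, and the samples drawn inside it look unchanged with
probability about $T^{-x}$. If both happen the regret is linear, so consistency
requires $x+\beta\gamma(S)\ge1$.

For the upper bound, we start from an agent who underestimates the best arm and
follow its contacts backwards in time. This produces a growing set of agents, all
of whom must also have underestimated it. While the set equals $S$, the
probability of this history decays at rate $\alpha(S)+\beta\gamma(S)\ge1$ per
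unit of $\log t$. The set changes fewer than $N$ times, so the total probability
is at most about $1/T$.

We begin the proofs with the claim about most played arms.

\begin{lemma}\label{lem:sincere}
Fix a consistent algorithm and an instance. For large $j$, the probability that a
suboptimal arm is a most played arm of agent $n$ in phase $j$ is at most
$A_j^{-1/2}$. If agents always offer a most played arm, then
$\E[W(\infty)]<\infty$.
\end{lemma}
\begin{proof}
On this event at least half of the plays in the phase are suboptimal. By Markov's
inequality its probability is at most
$2\E[\Reg^n_{A_j}]/\{\Delta_{\min}(A_j-A_{j-1})\}\le A_j^{-1+o(1)}$. Finally
$\sum_jA_j^{-1/2}<\infty$, since $a_j\ge j/(\beta+1)$ for large $j$.
\end{proof}

Both lower bounds rest on the next lemma, which does not assume sincerity. For
$t\le T$, let $\cH_{t,T}$ be the event that $M^n_j=\star$ for all agents $n$ and
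all rounds $j$ with $t\le A_j<T$.

\begin{lemma}\label{lem:echo}
Fix a consistent algorithm, an instance $\mu$, an arm $k\ne\star$, a set
$S\in\cS$ and $\eta\in(0,1)$. Put
$\Lambda_{t,T}:=\sum_{n\in S}V^n_k(T)+\sum_{n\notin S}V^n_k(t)$ and
\[
\cG_{t,T}:=\cH_{t,T}\cap
\bigl\{D_k\Lambda_{t,T}+\gamma(S)(B(T)-B(t))\le(1-\eta)\log T\bigr\}.
\]
Then $\max_{1\le t\le T}\Prob_\mu(\cG_{t,T})\to0$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Let $\mu'$ agree with $\mu$ except at arm $k$, where $\mu'_k\in(\mu_\star,1)$ is
chosen so that $\KL(\mu_k,\mu_k')\le(1+\frac{\eta}{4N})D_k$. Let $L^n_v$ be the
log-likelihood ratio of $\mu_k$ to $\mu_k'$ for the sample
$X^n_{k,1},\dots,X^n_{k,v}$, and let
\[
\cL:=\Bigl\{L^n_v\le vD_k+\tfrac{\eta}{2N}\log T
\ \text{ for all $n\in[N]$ and all }v\le(\log T)/D_k\Bigr\}.
\]
For such $v$ we have $\E_\mu[L^n_v]\le vD_k+\frac\eta{4N}\log T$. The strong law
gives $\max_{v\le m}|L^n_v-\E_\mu[L^n_v]|/m\to0$ almost surely, so
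$\Prob_\mu(\cL)\to1$. The event $\cL$ does not involve $t$.

Fix $t$, write $\cG=\cG_{t,T}$, and let $\cJ:=\{j:t\le A_j<T\}$, so that
$|\cJ|=B(T)-B(t)$. The echo chamber is the event
\[
\cE:=\{Q^n_j\in S\text{ for all }n\in S,\ j\in\cJ\},
\qquad\Prob(\cE)=e^{-\gamma(S)|\cJ|}.
\]

We first show that $\cG\cap\cL$ is independent of $\cE$. Run the algorithm with
the same rewards, seed and contacts, but deliver the arm $\star$ to every agent in
every round of $\cJ$. Up to time $T$, this auxiliary run does not depend on the
contacts in $\cJ$. By induction over rounds, it has the same plays and offers as
the true run, up to and including the offers of the first round of $\cJ$ in which
some offer differs from $\star$. Hence $\cH_{t,T}$ holds in one run exactly when
it holds in the other, and in that case the runs agree up to time $T$. So $\cG$
is determined by the auxiliary run. As $\cL$ depends only on the rewards,
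\begin{equation}\label{eq:indep}
\Prob_\mu(\cG\cap\cL\cap\cE)=e^{-\gamma(S)|\cJ|}\Prob_\mu(\cG\cap\cL).
\end{equation}

Next consider a truncated run. Agents outside $S$ stop after time $t$, and agents
in $S$ stop after time $T$. A member of $S$ who contacts a non-member in a round
of $\cJ$ receives arm $1$. On $\cE$, every play made in the truncated run is the
same as in the true run. Let $v_n$ be the number of plays of $k$ by agent $n$ in
the truncated run, let $L:=\sum_nL^n_{v_n}$, and set
\[
\cF:=\cE\cap\Bigl\{D_k\textstyle\sum_nv_n\le\log T\Bigr\}
\cap\Bigl\{L\le(1-\tfrac\eta2)\log T-\gamma(S)|\cJ|\Bigr\}.
\]
On $\cG\cap\cL\cap\cE$ we have $\sum_nv_n=\Lambda_{t,T}\le(\log T)/D_k$, and so
$L\le D_k\Lambda_{t,T}+\frac\eta2\log T$. Therefore
$\cG\cap\cL\cap\cE\subseteq\cF$.

Given the seed and the contacts, the truncated run reveals finitely many rewards,
each selected on the basis of those revealed before it. The likelihood ratio of
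$\mu$ to $\mu'$ for the revealed sequence is $e^L$, and this sequence determines
whether $\cF$ holds. Using \eqref{eq:indep},
\[
\Prob_{\mu'}(\cF)=\E_\mu[e^{-L}\one_\cF]
\ge T^{-1+\eta/2}e^{\gamma(S)|\cJ|}\Prob_\mu(\cF)
\ge T^{-1+\eta/2}\Prob_\mu(\cG\cap\cL).
\]
Take any $n\in S$ and let $T$ be so large that $(\log T)/D_k\le T/2$. On $\cF$ the
true run has $V^n_k(T)\le T/2$. Since $k$ is the best arm of $\mu'$, we get
$\E_{\mu'}[\Reg^n_T]\ge\frac T2(\mu_k'-\mu_\star)\Prob_{\mu'}(\cF)$. Thus
\[
\Prob_\mu(\cG)\le\Prob_\mu(\cL^c)+
\frac{2\E_{\mu'}[\Reg^n_T]}{(\mu'_k-\mu_\star)\,T^{\eta/2}}.
\]
The right side does not depend on $t$, and tends to zero by consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $k\ne\star$ and $\eta\in(0,1)$. By sincerity there is a fixed $t$ such that
$\Prob(\cH_{t,T})\ge1-\eta$ for all $T\ge t$. Note that
$\sum_{n\notin S}V^n_k(t)\le Nt$. By Lemma~\ref{lem:echo}, with probability at
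least $1-\eta-o(1)$,
\[
D_k\sum_{n\in S}V^n_k(T)\ge(1-\eta)\log T-\gamma(S)B(T)-D_kNt.
\]
Take expectations, divide by $\log T$, and let $T\to\infty$ and then $\eta\to0$.
Multiplying by $\Delta_k/D_k$ and summing over $k$ gives the first claim. It
implies that, for any $\eta>0$ and all large $T$, the vector with coordinates
$\eta+\E[\Reg^n_T]/(\LR(\mu)\log T)$ lies in $\cX(P,\beta)$. This gives the
second claim.
\end{proof}

We turn to the upper bound. Fix an instance and $\epsilon\in(0,\Delta_{\min}/2)$.
From now on $C$ denotes a finite constant, which may change from line to line and
may depend on $\mu,\epsilon,N,P,\alpha$ and the schedule. Let
$\underline d(p,q):=\KL(p,q)\one\{p\le q\}$. For $n\in[N]$ and $k\ne\star$ define
\begin{gather*}
Z_n:=\sup_{s\ge1}s\,\underline d(\hat\mu^n_{\star,s},\mu_\star-\epsilon),\qquad
Y^n_k:=\#\{s\ge1:\hat\mu^n_{k,s}>\mu_k+\epsilon\},\\
D_{k,\epsilon}:=\KL(\mu_k+\epsilon,\mu_\star-\epsilon).
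\end{gather*}
The variables $Z_1,\dots,Z_N$ are independent of each other and of the contacts.
The following lemma is the usual single-agent analysis of KL-UCB
\cite[Chapter~10]{lattimore}, in the form that we need.

\begin{lemma}\label{lem:single}
Let $n\in[N]$ and $k\ne\star$.
\begin{enumerate}
\item[(a)] For $z\ge0$ we have $\Prob(Z_n>z)\le Ce^{-z}$ and
$\Prob(Y^n_k>z)\le Ce^{-2\epsilon^2z}$.
\item[(b)] Consider any set of times at which agent $n$ plays an arm of largest
index, the level of $\star$ is at least $Z_n$, and the level of $k$ is at most
$\ell$. Arm $k$ is played at no more than $1+Y^n_k+\ell/D_{k,\epsilon}$ of these
times. The set and $\ell$ may be random.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p\le\mu_\star-\epsilon$,
\[
\KL(p,\mu_\star)-\KL(p,\mu_\star-\epsilon)
=\int_{\mu_\star-\epsilon}^{\mu_\star}\frac{u-p}{u(1-u)}\,du\ge2\epsilon^2.
\]
Chernoff's bound states that
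$\Prob(\underline d(\hat\mu^n_{\star,s},\mu_\star)>y)\le e^{-sy}$ for $y\geq 0$.
Hence $\Prob(Z_n>z)\le\sum_{s\ge1}e^{-z-2s\epsilon^2}$. By Hoeffding's inequality,
$\Prob(Y^n_k>z)\le\sum_{s>z}e^{-2s\epsilon^2}$. This proves (a).

At the times in (b), the index of $\star$ is at least $\mu_\star-\epsilon$. If $k$
is played at such a time $t$, then its index is also at least
$\mu_\star-\epsilon$. With $s=V^n_k(t-1)$, it follows that $s=0$, or
$\hat\mu^n_{k,s}>\mu_k+\epsilon$, or
$sD_{k,\epsilon}\le s\,\underline d(\hat\mu^n_{k,s},\mu_\star-\epsilon)\le\ell$.
Different plays of $k$ have different values of $s$, which proves (b).
\end{proof}

Now let the agents use Algorithm~\ref{alg}. We say that phase $j$ is \emph{bad}
for agent $n$ if $Z_n>\ell^n_{\star,j}$. Let $i_0=i_0(j)$ be the least $i$ with
$a_i^2\ge2a_j$. Then $i_0\to\infty$ as $j\to\infty$, and for large $j$ we have
$i_0\le j$ and
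\begin{equation}\label{eq:i0}
a_{i_0}\le\sqrt{2a_j}+w_j\le3w_j.
\end{equation}
Let $\Omega_j$ be the event that $Z_m\le2a_j$ and $Y^m_k\le a_j/\epsilon^2$ for
all $m\in[N]$ and $k\ne\star$. Lemma~\ref{lem:single}(a) gives
$\Prob(\Omega_j^c)\le CA_j^{-2}$. The next lemma shows that, on $\Omega_j$, bad
phases propagate backwards along contacts.

\begin{lemma}\label{lem:back}
For all large $j$, the following hold on $\Omega_j$ for every agent $m$.
\begin{enumerate}
\item[(a)] If $i_0\le i\le j$ and $M^m_i\ne\star$, then phase $i$ is bad for $m$.
\item[(b)] If $i_0\le i<j$ and phase $i+1$ is bad for $m$, then phase $i$ is bad
for both $m$ and $Q^m_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
All levels in phase $i$ are at most $Ca_i^2$, and
$Y^m_k\le a_j/\epsilon^2\le Ca_i^2$. If the phase is not bad for $m$, then by
Lemma~\ref{lem:single}(b) this agent makes at most $Ca_i^2$ suboptimal plays in
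it. For large $j$ this is less than $(A_i-A_{i-1})/2$ for every $i\ge i_0$, so
$M^m_i=\star$. This proves (a).

If $\star\in\Phi^m_{i+1}$, then
$\ell^m_{\star,i+1}\ge a_{i+1}^2\ge2a_j\ge Z_m$. So under the hypothesis of (b)
we have $\star\notin\Phi^m_{i+1}$, which means that neither $m$ nor $Q^m_i$
offered $\star$ in round $i$. Now apply (a).
\end{proof}

Fix an agent $n$ and a large $j$. Define sets
$S_j\subseteq S_{j-1}\subseteq\dots\subseteq S_{i_0}$ by
\[
S_j:=\{n\},\qquad S_i:=S_{i+1}\cup\{Q^m_i:m\in S_{i+1}\}.
\]
For $m\in S_{i_0}$ let $\sigma_m:=\max\{i:m\in S_i\}$, and put
$\Sigma:=\sum_{m\in S_{i_0}}\alpha_ma_{\sigma_m}$. These objects depend only on
the contacts. The next lemma is the one place where we use
$\alpha\in\cX(P,\beta)$.

\begin{lemma}\label{lem:paths}
For all large $j$ we have $\E[e^{-\Sigma}]\le\exp(-a_j+Cw_j)$.
\end{lemma}
\begin{proof}
The sequence $S_j,S_{j-1},\dots,S_{i_0}$ is a Markov chain which stays at a set
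$S$ with probability $e^{-\gamma(S)}$. Fix a trajectory with probability $\pi>0$.
Split $\{i_0,\dots,j\}$ into the maximal intervals $[u,v]$ on which the
trajectory is constant. There are at most $N$ of them. In the sums below,
$[u,v]$ ranges over those intervals with $u<v$, and $S$ is the value of the
trajectory on $[u,v]$. Each such $S$ belongs to $\cS$, because $\pi>0$.

Bounding the probability of each jump by one gives
$\log(1/\pi)\ge\sum_{[u,v]}\gamma(S)(v-u)$. The intervals whose set contains a
given agent $m$ are disjoint and lie in $[i_0,\sigma_m]$, so
$\Sigma\ge\sum_{[u,v]}\alpha(S)(a_v-a_u)$. The definition of $w_j$ gives
$v-u\ge\beta(a_v-a_u)-2w_j$. Hence
\begin{align*}
\Sigma+\log(1/\pi)
&\ge\sum_{[u,v]}\bigl(\alpha(S)+\beta\gamma(S)\bigr)(a_v-a_u)
-2Nw_j\max_{S\in\cS}\gamma(S)\\
&\ge\sum_{[u,v]}(a_v-a_u)-Cw_j\\
&\ge a_j-a_{i_0}-(N-1)w_j-Cw_j.
\end{align*}
In the last step we used that each jump omits one increment
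$a_{i+1}-a_i\le w_j$. By \eqref{eq:i0}, $\pi e^{-\Sigma}\le\exp(-a_j+Cw_j)$.

A trajectory is determined by saying whether and when each agent joins it, so
there are at most $(j+1)^N$ trajectories. Since $j=O(a_j)$ we have
$N\log(j+1)\le Cw_j$. Summing over trajectories completes the proof.
\end{proof}

\begin{prop}\label{prop:bad}
For each agent $n$ we have
$\sum_jA_j\Prob(\text{phase $j$ is bad for $n$})<\infty$.
\end{prop}
\begin{proof}
Let $j$ be large, and suppose that $\Omega_j$ holds and phase $j$ is bad for $n$.
By Lemma~\ref{lem:back}(b) and downward induction on $i$, phase $i$ is bad for
every member of $S_i$. Since $\sigma_n=j$, it follows that
\[
Z_m>\alpha_ma_{\sigma_m}+h_j\one\{m=n\}\qquad\text{for all }m\in S_{i_0}.
\]
Condition on the contacts. By independence and Lemma~\ref{lem:single}(a), the
displayed event has conditional probability at most $Ce^{-h_j-\Sigma}$.
Lemma~\ref{lem:paths} now gives
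\[
A_j\Prob(\text{phase $j$ is bad for $n$})\le CA_j^{-1}+\exp(Cw_j-h_j).
\]
For large $j$ we have $h_j-Cw_j\ge w_j\ge\sqrt{j/(\beta+1)}$, so both terms are
summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $k\ne\star$ and let $A_{J-1}<T\le A_J$. By Proposition~\ref{prop:bad}, the
expected total length of the phases which are bad for $n$ is finite. We apply
Lemma~\ref{lem:single}(b) to the remaining times up to $T$, with
$\ell=\max_{j\le J}\ell^n_{k,j}$. As $\E[Y^n_k]<\infty$, this gives
\[
\E[V^n_k(T)]\le C+\frac1{D_{k,\epsilon}}
\Bigl(\alpha_na_J+h_J+\sum_{j\ge2}a_j^2\Prob(k\in\Phi^n_j)\Bigr).
\]
If $k\in\Phi^n_j$, then some agent offered $k$ in round $j-1$. For large $j$,
Lemma~\ref{lem:back}(a) shows that either $\Omega_{j-1}$ fails or phase $j-1$ is
bad for some agent. Hence $\Prob(k\in\Phi^n_j)\le C/A_{j-1}$, and the series
converges. Since $a_J/\log T\to1$ and $h_J=o(a_J)$, we obtain
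$\limsup_T\E[V^n_k(T)]/\log T\le\alpha_n/D_{k,\epsilon}$. The algorithm does not
depend on $\epsilon$, so we may let $\epsilon\to0$ to get the regret bound.
Consistency follows, and Lemma~\ref{lem:sincere} then gives sincerity.
\end{proof}

It remains to treat algorithms which are not sincere.

\begin{proof}[Proof of Theorem~\ref{thm:wrong}(a)]
For $k\neq\star$ let $y_k(T):=D_k\sum_nV^n_k(T)/\log T$. Lemma~\ref{lem:echo}
with $S=[N]$ and $t=T$ shows that $\E[(1-y_k(T))^+]\to0$. By hypothesis
$\sum_{k\neq\star}(\Delta_k/D_k)(\E[y_k(T)]-1)\to0$. Together these imply that
$\E|y_k(T)-1|\to0$ for each $k\neq\star$.

Fix $k\ne\star$ and $\theta\in(0,1)$. Put $t:=\lceil T^\theta\rceil$ and
\[
z_n:=\frac{D_k\,(V^n_k(T)-V^n_k(t))}{(1-\theta)\log T}\ge0.
\]
Then $z([N])\to1$ in probability. For each $S\in\cS$, in the notation of
Lemma~\ref{lem:echo},
\[
\frac{D_k\Lambda_{t,T}+\gamma(S)(B(T)-B(t))}{\log T}
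-\Bigl\{\theta+(1-\theta)\bigl(z(S)+\beta\gamma(S)\bigr)\Bigr\}\to0
\]
in probability. Choose $\eta>0$ with $c(P,\beta)-N\eta>1$. By
Lemma~\ref{lem:echo}, outside an event of vanishing probability, $\cH_{t,T}$
implies that $z(S)+\beta\gamma(S)\ge1-\eta$ for all $S\in\cS$. In that case
$(z_n+\eta)_{n}\in\cX(P,\beta)$, so $z([N])\ge c(P,\beta)-N\eta>1$. This last
event also has vanishing probability. Therefore $\Prob(\cH_{t,T})\to0$.

So there is a $T_0$ such that $\E[W(T)]\ge\E[W(\lceil T^\theta\rceil)]+\frac12$
for all $T\ge T_0$. Starting from $T$, this inequality can be applied at least
$\log\log T/\log(1/\theta)-O(1)$ times in succession. Thus
$\liminf_T\E[W(T)]/\log\log T\ge1/(2\log(1/\theta))$, and we let $\theta\to1$.
\end{proof}

For part (b) a single leader explores on behalf of the others, as in
\cite{proutiere}. In a few rounds the arm ids serve as code symbols, much as
collisions do in \cite{boursier}.

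\begin{proof}[Proof of Theorem~\ref{thm:wrong}(b)]
For $r\geq1$ let $b_r:=\lceil\log^2(r+2)\rceil$ and
$j_r:=\lceil e^{r/\log(r+2)}\rceil+K(b_1+\dots+b_r)$, with $j_0:=0$. Epoch $r$
consists of the phases and rounds $j_{r-1}<j\le j_r$. It contains at least $Kb_r$
rounds and ends at time $T_r:=A_{j_r}$. Put $\ell_r:=\log T_{r+2}+r$. We have
$\log T_r\sim j_r/\beta$, $j_{r+1}/j_r\to1$ and $r=o(j_r)$. So if $T$ lies in
epoch $R$, then $\ell_R\sim\log T$ and $R=(\log\log T)^{1+o(1)}$.

In epoch $r$, agent $1$ plays an arm of largest index, with level $\ell_r$ for all
arms. Let $k_r$ be its most played arm in that epoch. The first $Kb_{r+1}$ rounds
of epoch $r+1$ are split into $K$ blocks of equal length. At the start of block
$k$, agent $1$ is marked if and only if $k_r=k$, and all others are unmarked.
During the block, marked agents offer arm $2$, unmarked agents offer arm $1$, and
an agent who receives arm $2$ becomes marked. Nobody can be marked in a block
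other than $k_r$. An agent $n\ne1$ who is marked in some block therefore knows
$k_r$, and plays it throughout epoch $r+2$. In all its other epochs it uses the
same index rule as agent $1$. Outside the blocks, agents offer their most played
arm of the phase.

The epochs with $Z_n>\ell_r$ have expected total length at most
$\sum_rCT_re^{-\ell_r}<\infty$. Suppose that $Z_1\le\ell_r$ and that
$Y^1_k\le\ell_r/\epsilon^2$ for all $k\neq\star$. Then agent $1$ makes at most
$C\ell_r$ suboptimal plays in epoch $r$, which has length $T_r^{1-o(1)}$, so
$k_r=\star$ if $r$ is large. Hence $\Prob(k_r\ne\star)\le Ce^{-\ell_r}$, and the
expected regret from copying agent $1$ is at most
$\sum_rCT_{r+2}e^{-\ell_r}<\infty$.

All remaining plays are covered by Lemma~\ref{lem:single}(b). For $T$ in epoch
$R$, it gives $\E[V^1_k(T)]\le C+\ell_R/D_{k,\epsilon}$. Let $p_{\min}$ be the
least positive entry of $P$. In any $N$ consecutive rounds of block $k_r$, the
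mark travels along a fixed path from $1$ to $n$ with probability at least
$p_{\min}^N$. So agent $n$ fails to learn $k_r$ with probability at most
$q_r:=(1-p_{\min}^N)^{\lfloor b_{r+1}/N\rfloor}$, and $\sum_rq_r<\infty$. For
$n\ne1$ we deduce that
\[
\E[V^n_k(T)]\le C+\frac1{D_{k,\epsilon}}\sum_{r\le R-2}q_r\ell_{r+2}=o(\ell_R),
\]
by dominated convergence. Letting $\epsilon\to0$ shows that the total regret is
at most $(\LR(\mu)+o(1))\log T$, and \eqref{eq:LR} gives the limit. Finally,
Lemma~\ref{lem:sincere} applies to the rounds outside the blocks, so
$\E[W(T)]\le C+NK\sum_{r\le R}b_r=R^{1+o(1)}$.
\end{proof}

\section{Results for particular networks}\label{sec:networks}

We now evaluate $c(P,\beta)$ and compare the outcome with AOGB. When we speak of
a simple undirected graph, $P$ selects a uniformly random neighbour.

\noindent\textbf{Sub-logarithmic communication:}
A set belongs to $\cS$ exactly when each of its members has an out-neighbour in
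it. The minimal such sets are vertex sets of directed cycles of $P$, where cycles
of length one and two are allowed. So $c(P,0)$ is the least total of non-negative
vertex weights which give every directed cycle weight at least one. This is the
fractional feedback vertex set number. For an undirected graph it is the
fractional vertex cover number.

\noindent\textbf{Entropy vs regret:}
For symmetric $P$, echo chambers of two agents give a general bound in terms of
the entropy of a contact,
$H(P):=\frac1N\sum_{n,m}P(n,m)\log(1/P(n,m))$. It is often exact.

\begin{prop}\label{prop:entropy}
If $P$ is symmetric, then $c(P,\beta)\ge N(\frac12-\beta H(P))$. On any
$d$-regular graph with $d\ge2$,
\[
N\bigl(\tfrac12-\beta\log d\bigr)\le c(P,\beta)\le
N\max\bigl\{\tfrac12-\beta\log d,\ \tfrac1{d+1}\bigr\}.
\]
\end{prop}
\begin{proof}
Let $\alpha\in\cX(P,\beta)$ and $P(n,m)>0$. The constraint for $S=\{n,m\}$ implies
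$\alpha_n+\alpha_m+2\beta\log(1/P(n,m))\ge1$, also when $n=m$. Multiply by
$P(n,m)$ and sum over ordered pairs. Since $P$ is doubly stochastic, we get
$2\alpha([N])+2\beta NH(P)\ge N$. On a $d$-regular graph $H(P)=\log d$.

For the upper bound, let every $\alpha_n$ equal
$y:=\max\{\frac12-\beta\log d,\frac1{d+1}\}$. A set $S\in\cS$ has size $s\ge2$,
and its constraint holds if $s\ge d+1$. Otherwise we use $P(n,S)\le(s-1)/d$ for
$n\in S$, which gives
\[
\alpha(S)+\beta\gamma(S)\ge\varphi(s):=sy+\beta s\log\frac d{s-1}.
\]
On $[2,d+1]$ we have $\varphi''(s)=-\beta(s-2)/(s-1)^2\le0$. As $\varphi(2)\ge1$
and $\varphi(d+1)\ge1$, concavity gives $\varphi(s)\ge1$.
\end{proof}

In particular, on a regular graph at rate $0$, sincere gossip saves only a factor
of two over not communicating, however many agents there are. Moreover, no
finite rate serves all strongly connected networks. Indeed, if
$P(n,n)\ge1-\delta$ for all $n$, then the singleton constraints give
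$c(P,\beta)\ge N(1+\beta\log(1-\delta))$, which tends to $N$ as $\delta\to0$. So
the super-logarithmic budget assumed in \cite{chawla} cannot be replaced by a
fixed multiple of $\log T$, whatever rule is used to select plays.

\noindent\textbf{Three networks:}
Let $N\geq3$, and consider the networks simulated in \cite{newton}. For the
complete graph, Proposition~\ref{prop:entropy} with $d=N-1$ determines
$c(P,\beta)$, since $c(P,\beta)\ge1$. On the cycle, each $S\in\cS$ other than
$[N]$ has at least two members with $P(n,S)=\frac12$. So $\gamma(S)\ge2\log2$, and
the constant vector $\alpha_n=\max\{\frac12-\beta\log2,\frac1N\}$ is feasible. It
is optimal by Proposition~\ref{prop:entropy}. On the star, every $S\in\cS$
contains the centre, so weight one at the centre is feasible. We obtain the
following values.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{l|c|c}
 & c(P,\beta) & \beta_c(P)\\ \hline
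\text{complete} & \max\{1,\ N(\frac12-\beta\log(N-1))\} & \frac{N-2}{2N\log(N-1)}\\
\text{cycle} & \max\{1,\ N(\frac12-\beta\log2)\} & \frac{N-2}{2N\log2}\\
\text{star} & 1 & 0
\end{array}
\]

\noindent\textbf{The cost of sticky sets:}
AOGB itself cannot be run at these critical rates. Suppose that the best arm lies
in the sticky set of agent $m$, and that $S=[N]\setminus\{m\}$ belongs to $\cS$.
With probability $e^{-\gamma(S)B(T)}$, no member of $S$ contacts $m$ before time
$T$, and then none of them plays the best arm. So under AOGB each $n\in S$ has
\[
\E[\Reg^n_T]\ge\Delta_{\min}\,T^{1-\beta\gamma(S)-o(1)}.
\]
Here $\gamma(S)$ equals $(N-1)\log\frac{N-1}{N-2}$ on the complete graph and
$\log4$ on the cycle. On the star it equals $\log\frac{N-1}{N-2}$ when $m$ is a
leaf. On a large complete graph, AOGB therefore needs at least
$(2-o(1))\log N$ times the critical number of rounds merely to be consistent.

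For a concrete comparison, take $K\geq N=20$ and phases which grow by a factor
$\rho$, so that $\beta=1/\log\rho$. The formulas above give these thresholds, after
rounding.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c}
 & \text{AOGB can have polynomial regret} & \text{Algorithm~\ref{alg} attains \eqref{eq:LR}}\\ \hline
\text{complete} & \rho>2.80 & \rho\le694\\
\text{cycle} & \rho>4 & \rho\le4.66\\
\text{star} & \rho>1.06 & \text{all }\rho
\end{array}
\]
The star performed worst in the experiments of \cite{newton}, and it is the first
to fail here. Once exploration is moved to its centre, it needs the least
communication of the three.

\section{Discussion}

We have found the exact asymptotic regret of sincere gossip at every finite rate
and on every network (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The
polynomial number of rounds in \cite{newton} can be reduced to
$(\beta_c(P)+o(1))\log T$ without changing the recommendation rule or the total
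regret constant. At lower rates, agents must either accept a larger constant or
keep recommending wrong arms (Theorem~\ref{thm:wrong}).

Several questions remain. Our results are asymptotic, and we make no claim about
moderate horizons. For geometric phases the extra level $h_j$ is of order
$(\log T)^{3/4}$, and we do not know the correct second-order term at the
critical rate. Choosing $\alpha$ requires some knowledge of $P$, although on the
complete graph and the cycle all agents use the same value and need no labels.
Finally, Lemma~\ref{lem:echo} relies on the contacts being unobserved. It would
be interesting to know how $\cX(P,\beta)$ changes when agents see part of the
contact pattern, such as the number of requests they receive.

\begin{thebibliography}{99}

\bibitem{bajovic22} D.~Bajovi\'c. Inaccuracy rates for distributed inference over
random networks with applications to social learning. arXiv:2208.05236, 2022.

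\bibitem{bajovic12} D.~Bajovi\'c, D.~Jakoveti\'c, J.~M.~F. Moura, J.~Xavier and
B.~Sinopoli. Large deviations performance of consensus+innovations distributed
detection with non-Gaussian observations. arXiv:1111.4555, 2011.

\bibitem{boursier} E.~Boursier and V.~Perchet. SIC-MMAB: Synchronisation involves
communication in multiplayer multi-armed bandits. In \emph{NeurIPS}, 2019.

\bibitem{brandl} F.~Brandl. The social learning barrier. arXiv:2504.12136, 2025.

\bibitem{chawla} R.~Chawla, A.~Sankararaman, A.~Ganesh and S.~Shakkottai. The
gossiping insert-eliminate algorithm for multi-agent bandits. In \emph{AISTATS},
pages 3471--3481, 2020.

\bibitem{garivier} A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded
stochastic bandits and beyond. In \emph{COLT}, 2011.

\bibitem{harel} M.~Harel, E.~Mossel, P.~Strack and O.~Tamuz. Rational groupthink.
\emph{Quarterly Journal of Economics}, 136(1), 2021.

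\bibitem{karpov} N.~Karpov and Q.~Zhang. Communication-efficient collaborative
regret minimization in multi-armed bandits. arXiv:2301.11442, 2023.

\bibitem{lai} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive
allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem{lattimore} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem{maillard} O.-A. Maillard, R.~Munos and G.~Stoltz. A finite-time analysis
of multi-armed bandits problems with Kullback--Leibler divergences. In
\emph{COLT}, 2011.

\bibitem{newton} C.~Newton, A.~Ganesh and H.~Reeve. Asymptotic optimality for
decentralised bandits. \emph{Dynamic Games and Applications}, 13:307--325, 2023.
arXiv:2109.09427.

\bibitem{proutiere} A.~Proutiere and P.-A. Wang. An optimal algorithm for
multiplayer multi-armed bandits. arXiv:1909.13079, 2019.

\bibitem{sankararaman} A.~Sankararaman, A.~Ganesh and S.~Shakkottai. Social
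learning in multi agent multi armed bandits. arXiv:1910.02100, 2019.

\bibitem{wang} Y.~Wang, J.~Hu, X.~Chen and L.~Wang. Distributed bandit learning:
Near-optimal regret with efficient communication. arXiv:1904.06309, 2019.

\bibitem{xu} M.~Xu and D.~Klabjan. Regret lower bounds in multi-agent multi-armed
bandit. arXiv:2308.08046, 2023.

\end{thebibliography}
\end{document}
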